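# Competitive Classification and Closeness Testing of Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Given copies of two quantum states, a *closeness test* decides whether the states are equal, and a *classifier* decides which of them produced a third collection of copies. A procedure with no preferred basis is *symmetric*: its decisions do not change when one unitary is applied to all copies. For every $\eta>0$ we construct a test and a classifier that need only $O(n^{7/6+\eta})$ copies whenever some symmetric procedure designed for the two states needs $n$. Nothing is assumed about the dimension, the ranks, the spectra or the distance, and the states need not commute. We also show that no test or classifier achieves an exponent below $7/6$. The competitive exponent of both problems is therefore exactly $7/6$.

**Keywords:** quantum state testing, classification, closeness testing, competitiveness

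## 1. Background

Acharya et al. (2011) proposed judging a closeness test for distributions against the best label-invariant test that knows the two distributions. If that test needs $n$ samples, theirs needs $O(n^3)$. Acharya et al. (2012) reduced this to $\tilde O(n^{3/2})$, proved a lower bound of $\tilde\Omega(n^{7/6})$, and extended both bounds to classification. Blanc et al. (2025) obtained polylogarithmic overhead for uniformity testing and asked about properties with other symmetries.

For quantum states the natural symmetry is a change of basis. Known guarantees are stated in terms of a prescribed distance. Testing whether a state in dimension $d$ is maximally mixed or $\delta$-far from it in trace distance takes $\Theta(d/\delta^2)$ copies (O'Donnell and Wright, 2015). The same number suffices for two unknown states, and $O(1/\delta^2)$ copies suffice in Hilbert–Schmidt distance (Bădescu et al., 2019).

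Chen et al. (2022) and O'Donnell and Wadhwa (2025) adapt such bounds to one known state, taking the worst case over the other. Wadhwa and Chen (2026) and Seyfried et al. (2026) study restricted measurements. Guţă and Kotłowski (2010) treat classification of qubits asymptotically. Dimension and distance, however, say little about a given pair.

**Example 1** *Two pure states at constant trace distance are told apart by $O(1)$ swap tests in any dimension. The maximally mixed states on $\mathbb C^d$ and on a subspace of half the dimension are also at constant distance, but a symmetric test needs $\Omega(d)$ copies (Childs et al., 2007).*

**Example 2** *For $\mathrm{diag}(\frac12,\frac12,0)$ and $\mathrm{diag}(\frac12-a,\frac12-a,2a)$, the Hilbert–Schmidt guarantee is $O(1/a^2)$. Comparing how often three copies are found in the antisymmetric subspace takes only $O(1/a)$.*

We know of no earlier competitive guarantee for quantum closeness testing or classification. The classical algorithms sort symbols by their counts, and their analysis uses the joint profile as a sufficient statistic. Neither tool is available here. Even one eigenvector cannot be learned from a dimension-free number of copies, and the symmetric observables of two states do not commute.

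## 2. Definitions

A *closeness test* $T$ specifies, for every $m$ and finite $d$, a measurement of $\rho^{\otimes m}\otimes\sigma^{\otimes m}$ with outcomes `same` and `diff`. For $\rho\ne\sigma$, its error is the larger of

- the probability of `same` on $(\rho,\sigma)$, and
- the maximum probability of `diff` on two equal states of the same dimension.

A *classifier* $S$ measures $\rho^{\otimes m}\otimes\sigma^{\otimes m}\otimes\chi^{\otimes m}$, where $\chi\in\{\rho,\sigma\}$, and guesses $\chi$. Its error is the larger of its two error probabilities.

Let $N^T_{\rho,\sigma}$ and $N^S_{\rho,\sigma}$ be the least sample sizes from which these errors stay at most $1/10$. A procedure is *symmetric* if its measurement operators commute with $U\otimes\cdots\otimes U$ for every unitary $U$. By Schur–Weyl duality, these operators are linear combinations of permutations of the copies.

Let $N^t_{\rho,\sigma}$ and $N^s_{\rho,\sigma}$ be the minima of $N^T_{\rho,\sigma}$ and $N^S_{\rho,\sigma}$ over symmetric procedures, including those designed for $(\rho,\sigma)$.

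## 3. Results

In Section 5 we construct, for every $\eta>0$, a symmetric test $T$ and a symmetric classifier $S$. Theorem 12 shows that for all $\rho\neq\sigma$,
$$N^T_{\rho,\sigma}=O\big((N^t_{\rho,\sigma})^{7/6+\eta}\big)\qquad\text{and}\qquad N^S_{\rho,\sigma}=O\big((N^s_{\rho,\sigma})^{7/6+\eta}\big),$$
with constants that depend only on $\eta$.

In Section 6, Theorem 14 shows that every test and classifier, symmetric or not, has pairs of arbitrarily large complexity with
$$N^T_{\rho,\sigma}\ge (N^t_{\rho,\sigma})^{7/6-\eta}\qquad\text{and}\qquad N^S_{\rho,\sigma}\ge (N^s_{\rho,\sigma})^{7/6-\eta}.$$

The test divides the spectrum of $(\rho+\sigma)/2$ into at most about $n^{1/3}$ windows. It estimates the size of $\rho-\sigma$ between windows without learning their eigenspaces. The main step, Lemma 11, shows that if these quantities are small then *every* symmetric test fails.

The measurements are entangled, and we make no claim about their circuit size. Unitary invariance is a stronger restriction than label invariance even for diagonal states, so Theorem 12 is not a statement about the classical benchmark.

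## 4. Preliminaries

### Notation

Fix a small $\epsilon>0$, let $n$ be large in terms of $\epsilon$, and put
$$L=n^\epsilon,\qquad D=n^{1/3}.$$
Constants in $O$ and $\Omega$ may depend on $\epsilon$ and on the order of a derivative. We write $x\lesssim y$ if $x\le L^Cy$ for an *absolute* constant $C$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|$ are the trace, Hilbert–Schmidt and operator norms.

Except in Lemmas 4 and 5, the two given states are scaled to trace $n$. We write $\rho=\tau+\Delta$ and $\sigma=\tau-\Delta$. The eigenvalues of $\tau$ are $p_j$, and $\mathrm{mass}(J)=\sum_{p_j\in J}p_j$.

### Poisson sampling

A *batch of intensity $t$* from $\rho\succeq0$ consists of $\mathrm{Poi}(t\operatorname{tr}\rho)$ copies of $\rho/\operatorname{tr}\rho$.

Let $F$ be a function of several matrices, and let $\alpha=(\alpha_1,\dots,\alpha_r)$ list some of its arguments, with repetitions allowed. Write $H_\alpha(X_1\otimes\cdots\otimes X_r)$ for the derivative of $F$ in those arguments along $X_1,\dots,X_r$. We identify $H_\alpha$ with an operator through the trace pairing.

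The next lemma is a Poisson form of the quantum Hoeffding decomposition (Guţă and Butucea, 2010). Its estimators generalize the permutation averages used by Bădescu et al. (2019).

**Lemma 1** *Let $F(\rho_1,\dots,\rho_s)$ be entire, of exponential type, and real on Hermitian matrices. On independent batches of intensity $t$, there is a unique observable $\hat F$ that is invariant under permutations within each batch and always has mean $F$. Moreover,*
$$\mathbb E\hat F^2=\sum_{r\ge0}\frac1{r!\,t^r}\sum_{\alpha}\big\|H_\alpha(\rho_{\alpha_1}\otimes\cdots\otimes\rho_{\alpha_r})^{1/2}\big\|_2^2=\mathbb E\,|F(\rho_1+Z_1,\dots,\rho_s+Z_s)|^2 .$$
*Here $H_\alpha$ acts as an operator, $Z_i=t^{-1/2}\rho_i^{1/2}G_i$, and the $G_i$ have independent standard complex Gaussian entries.*

**Proof** See Appendix A.1. ■

If $F$ is a power series in traces of products, then $\hat F$ is a combination of permutations with coefficients independent of $d$.

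**Lemma 2** *Batches of intensity $1$ from $KK^*$ and $K'K'^*$ are at trace distance at most $\|K-K'\|_2$.*

**Proof** View $K$ as a bipartite vector. The batch arises from the unit vector $e^{-\|K\|_2^2/2}\bigoplus_NK^{\otimes N}/\sqrt{N!}$ by measuring $N$ and discarding the second factors. Two such vectors have squared overlap $e^{-\|K-K'\|_2^2}$. ■

### Symmetry

Fix a symmetric test. Let $F(\rho_+,\rho_-)$ be its probability of `diff` on batches of intensity $1$, answering `same` if a batch is too short. Each $H_\alpha$, $\alpha\in\{+,-\}^r$, is Hermitian, and Lemma 1 gives
$$\big\|H_\alpha(\rho_{\alpha_1}\otimes\cdots\otimes\rho_{\alpha_r})^{1/2}\big\|_2\le\sqrt{r!}\,.\tag{1}$$

An argument $\xi$ of $H_\alpha$ is a tensor with $r$ ket indices and $r$ bra indices. Fix a scalar $c$ and a matrix $\omega$ of trace one. For $\xi=\bigotimes_i|y_i\rangle\langle z_i|$, define the following operations and extend them linearly.

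- $\mathsf C_i$ multiplies by $\langle z_i|y_1\rangle$ and puts $\omega$ in the positions (ket 1, bra $i$).
- $\mathsf S_i$, for $i\ne1$, makes ket 1 equal to $\omega y_i$ and ket $i$ equal to $y_1$.
- $\mathsf N_\pm$ puts $\omega$ in (ket 1, bra $r+1$) and makes ket $r+1$ equal to $(\rho_\pm-c)y_1$.
- $\mathsf B_\pm$ puts $\omega(\rho_\pm-c)$ in (ket 1, bra $r+1$) and makes ket $r+1$ equal to $y_1$.

Invariance yields an identity of the kind called a Ward identity in random matrix theory.

**Lemma 3** *For every $\xi$,*
$$H_\alpha(\xi)=\sum_iH_\alpha(\mathsf C_i\xi)-\sum_{i\ne1}H_\alpha(\mathsf S_i\xi)+\sum_\pm H_{\alpha,\pm}(\mathsf N_\pm\xi-\mathsf B_\pm\xi).$$
*Taking adjoints gives the corresponding identity for a bra.*

**Proof** Invariance gives $\sum_\pm H_\pm([X,\rho_\pm])=0$ at every point for anti-Hermitian $X$, and hence for all $X$. Differentiating $r$ times,
$$\sum_iH_\alpha(X_1\otimes\cdots\otimes[X,X_i]\otimes\cdots\otimes X_r)+\sum_\pm H_{\alpha,\pm}(X_1\otimes\cdots\otimes X_r\otimes[X,\rho_\pm-c])=0.$$
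Take $X=|y_1\rangle\langle l|$, $X_1=\omega|l\rangle\langle z_1|$, and $X_i=|y_i\rangle\langle z_i|$ for $i>1$. Sum over the basis vectors $l$. ■

### Two reductions

The first reduction is essentially Lemma 3 of Acharya et al. (2012).

**Lemma 4** *A closeness test yields a classifier for the same pairs, and conversely, with a constant factor more copies. Both reductions preserve symmetry.*

**Proof** To classify, test $\rho$ against $\chi$. To test, choose $\chi$ at random from the two sources and run the classifier. It is right with probability $1/2$ on equal states, and at least $9/10$ on a pair it handles. A constant number of repetitions separates these cases. ■

**Lemma 5** *For unit-trace $\rho,\sigma$ and $m\le n^{3/2}$, there is a random pair of states, supported on a common subspace of dimension at most $n^4$, on which the mean rejection probability of every symmetric $m$-copy test is within $o(1)$ of that on $(\rho,\sigma)$.*

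**Proof** See Appendix A.2. ■

A symmetric test extends to a larger space by answering `same` on the new Schur–Weyl components. In the remaining lemmas we may therefore take $d=2n^4$, with the states supported on at most half of the coordinates.

## 5. Algorithms for closeness testing and classification

### Filters

A *node* is a dyadic interval $I=[x,x+h)\subset[0,4n]$ with $x=ih$. Write $h_I=h$, $b_I=x+h$ and $3I=[x-h,x+2h)$. Define
$$g_I(z)=\begin{cases}e^{-z/h},&i\le1,\\ \big((z/x)e^{1-z/x}\big)^{i^2},&i\ge2.\end{cases}$$
There are absolute $c,C>0$ such that $g_I\ge c$ on $3I$ and $g_I(z)\le Ce^{-c|z-x|/h}$ for $z\ge0$.

A *filter* at $I$ is $g_I(z)$ multiplied by $z/b_I$, $\cos\zeta z$ or $\sin\zeta z$, where $0\le\zeta\le L/h$. Functions without an argument are evaluated at $\tau$. Put
$$u_I=h\,(|\tau-x|+h)^{-1},\qquad v_I=\tau^{1/2}u_I/h .$$
Call $I$ *resolved* if $b_I\le L^3h^2$ and $\operatorname{tr}v_I^2\le L^2$. A resolved node has $h\gtrsim1$.

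**Lemma 6** *There is an absolute $C_0$ such that the following holds for $t\ge L^{C_0}$. Let $f_I$ be filters at distinct resolved nodes of equal width. Let $Z=t^{-1/2}\tau^{1/2}G$ and $E_I=f_I(\tau+Z)-f_I(\tau)$. For any matrices $M_I$,*
$$\mathbb E\Big|\sum_I\operatorname{tr}M_IE_I\Big|^2\lesssim\frac1t\sum_I\|u_IM_Iv_I\|_2^2+n^{-100}\max_I\|M_I\|_2^2 .$$

**Proof** See Appendix B.1. ■

### The statistics

The test first grows a tree of nodes and *marks* some of them. Group the marked nodes by width and by $\lfloor\log_2b_I\rfloor$. A *layer* is such a group, the set of $k$-th ancestors of such a group for some $k$, or a single tree node starting at $0$.

For layers $\mathcal A,\mathcal B$, let $h,h'$ be their widths and $b$ the largest right endpoint in either. Put $q_{IJ}=\operatorname{tr}(g_I\Delta g_J\Delta)\ge0$. The test uses the following quantities.

| | Quantity | Scale |
|---|---|---|
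| (a) | $\sum_{\mathcal S}q_{IJ}$, where $\mathcal S$ is one pair, a row $\{I\}\times\mathcal B$, or the diagonal of $\mathcal A\times\mathcal A$ | $(hh'\sqrt{\lvert\mathcal S\rvert}+b)/t$ |
| (b) | $\sum_{\mathcal A\times\mathcal B}q_{IJ}$ | $\sqrt D\,(hh'\sqrt D+b)/t$ |
| (c) | $\big(\sum_{\mathcal A\times\mathcal B}q_{IJ}^2\big)^{1/2}$ | $(hh'\sqrt D+b)/t$ |
| (d) | $\sum_{\mathcal A}(\operatorname{tr}g_I\cos(\zeta\tau)\Delta)^2$, and the same with $\sin$, for $\zeta\in n^{-10}\mathbb Z\cap[0,L/h]$ | $h^2\sqrt D/t$ |

The *statistic* of a quantity is its estimator from Lemma 1. For (c) we estimate the square. Each occurrence of $\tau$ or $\Delta$ in a summand uses its own batches, and all summands share them. A copy of $\tau$ is obtained by choosing a source at random.

---
**Algorithm 1** Closeness test $T$

*Parameters:* absolute constants $k_0$ and $C_2>C_1\ge C_0$. Put $t=L^{C_2}\sqrt D$, where $n$ is largest such that $tn\log^3n$ copies of each state are available. Return `same` if $n$ is small or the copies run out.

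1. Start from a root $[0,2^J)$ with $2n\le2^J<4n$. At each node $I$, estimate $\mu_I=\operatorname{tr}\tau g_I$ by the median $\hat\mu_I$ over $\lceil\log^2n\rceil$ batches of intensity $t$. Split $I$ if $\hat\mu_I\le Lh_I^2$ and $b_I\le L^2h_I^2$.
2. Mark the $k_0$-th ancestor of every leaf with $\hat\mu_I>Lh_I^2$.
3. Take $\lceil\log^2n\rceil$ fresh groups of batches of intensity $t$. For each statistic, form the projector onto the event that it is positive in at least $70\%$ of the groups.
4. Measure the sum of these projectors. Return `diff` if the outcome is at least $1/n$, and `same` otherwise.

---
**Algorithm 2** Classifier $S$

Run $T$ on $\rho$ and $\chi$. Return $\rho$ if the answer is `same`, and $\sigma$ otherwise.

---

The observables in Step 1 are central in the permutation algebra, so all nodes can share the same batches. Step 4 is a form of the quantum OR test of Harrow et al. (2017). Call the tree *accurate* if $|\hat\mu_I-\mu_I|\le h_I^2$ at every node.

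**Lemma 7** *The tree is accurate with probability $1-o(1)$. In an accurate tree:*

1. *Every node is resolved.*
2. *Every marked node has $\mathrm{mass}(3I)\ge c_1Lh_I^2$, for an absolute $c_1>0$.*
3. *Every eigenvalue lies in a marked node or in the leftmost leaf.*
4. *Every layer has $\lesssim D$ nodes.*

**Proof** If the estimates at the strict ancestors of $I$ are accurate, then the mass within distance $2^kh$ of $x$ is $O(L4^kh^2)$ for all $k\ge0$. Also $b_I\le4L^2h^2$. So $I$ is resolved, and by Lemmas 1 and 6 one estimate of $\mu_I$ has variance $\lesssim b_I^2/t\lesssim h^4/t$. The median fails with probability $n^{-\omega(1)}$, and there are polynomially many possible nodes. This proves accuracy and item 1.

The same growth bound and the decay of $g_I$ show that a leaf with $\mu_I\ge Lh^2/2$ has mass $\Omega(Lh^2)$ within distance $O(h)$. This gives item 2 for a suitable $k_0$.

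A leaf other than the leftmost that contains an eigenvalue has $\mu_I=\Omega(b_I)$. Whichever condition stopped it, $\hat\mu_I>Lh^2$. This gives item 3.

A group of marked nodes has size at most $b/h\lesssim h$, and at most $O(n/h^2)$ by item 2. Its size is therefore $\lesssim n^{1/3}$. ■

Let $R$ be the largest ratio of a quantity to its scale. A large $R$ is detected.

**Lemma 8** *For an accurate tree with $R\ge1$, the statistic attaining $R$ satisfies*
$$\frac{\mathrm{variance}}{\mathrm{mean}^2}\lesssim \frac1R+\frac{\sqrt D}t .$$

**Proof** See Appendix B.2. ■

### The limits of symmetric tests

For the converse we strengthen (1) twice, at a pair $(\rho_+,\rho_-)$ of positive matrices. Bound (1) is weak in directions where a state is nearly singular. The first lemma repairs this, using the total mass of the small eigenvalues.

**Lemma 9** *Let $\Pi$ be a projector and $\Omega(L^{-1/2})\le h\le n$. Suppose*
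$$\rho_\pm\succeq n^{-5}\Pi,\quad\|\Pi\rho_\pm\Pi\|=O(h),\quad\operatorname{tr}\Pi\rho_\pm=\Omega(Lh^2),\quad\|\Pi\rho_\pm(1-\Pi)\|_2^2\le h^3 .$$
*If $0\preceq w\preceq O(h)\Pi$ and $\operatorname{tr}w=O(Lh^2)$, then $\big\|H_\alpha\bigotimes_i(\rho_{\alpha_i}+w)^{1/2}\big\|_2=O(1)$ for every fixed $r$.*

**Proof** See Appendix B.3. ■

For the second lemma, split the space into orthogonal *cells* with projectors $\Pi_a$, dimensions $k_a$ and weights $\kappa_a>0$. Put
$$\gamma=L^{-1/4},\qquad \Gamma=\sum_a\frac{\kappa_a}{k_a}\Pi_a,\qquad W_{ab}(X)=\frac{\|\Pi_aX\Pi_b\|_2^2}{\sqrt{\kappa_a\kappa_b}} .$$

**Lemma 10** *Let $n^{-10}\le\Lambda_*\le1$, and suppose the following.*

1. *Each $k_a$ is either $1$ or at least $1/\gamma$.*
2. *$\|H_\alpha(\Gamma^{1/2})^{\otimes r}\|_2=O(1)$ for every fixed $r$.*
3. *$\rho_\pm=\sum_a(c_a+\gamma\sqrt{\kappa_a}\,e_\pm)\Pi_a+\Theta_\pm$, where the $c_a$ are real and $e_\pm$ are block-diagonal Hermitian contractions.*
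4. *$W_{ab}(\Theta_\pm)\le\gamma^2\Lambda_*$ and $\sum_bW_{ab}(\Theta_\pm)\le\gamma^2$.*

*Then, with $\pi$ ranging over all words in $e_+,e_-$, including the empty word,*
$$|H_\pm(X)|^2=O\Big(\Lambda_*\sum_{a,b}W_{ab}(X)+\sup_\pi\sum_a\frac{|\operatorname{tr}\pi\Pi_aX|^2}{\kappa_a}\Big).$$

**Proof** See Appendix B.4. ■

We integrate these derivative bounds along a path from $(\rho,\sigma)$ to a pair of equal states.

**Lemma 11** *Let $C_2-C_1$ be a sufficiently large absolute constant. Suppose the tree is accurate and $R\le L^{C_1}$. Then every symmetric test on $\lfloor n/2\rfloor$ copies that rejects equal states with probability at most $1/100$ rejects $(\rho,\sigma)$ with probability less than $1/2$.*

**Proof** See Appendix B.5. ■

**Theorem 12** *For every $\eta>0$, Algorithms 1 and 2 with sufficiently small $\epsilon$ satisfy, for all $\rho\ne\sigma$ in all dimensions,*
$$N^T_{\rho,\sigma}=O\big((N^t_{\rho,\sigma})^{7/6+\eta}\big)\qquad\text{and}\qquad N^S_{\rho,\sigma}=O\big((N^s_{\rho,\sigma})^{7/6+\eta}\big).$$

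**Proof** First let the states be equal, and fix any tree. Exchanging the two batches of one occurrence of $\Delta$ preserves the input and negates a statistic. Each statistic is therefore positive with probability at most $1/2$, and each projector in Step 3 has expectation $n^{-\omega(1)}$. There are polynomially many projectors, so by Markov's inequality $T$ returns `diff` with probability $o(1)$.

Next suppose the states are supported in dimension at most $n^4$, and that a test as in Lemma 11 rejects them with probability at least $1/2$. With probability $1-o(1)$ the copies suffice and the tree is accurate, so $R>L^{C_1}$. For large $C_1$, Lemma 8 and Chebyshev's inequality make some statistic positive with probability at least $0.9$. Its projector $P$ then has expectation $1-o(1)$ in the joint state $\Psi$.

Let $Q$ be the projector onto `same` in Step 4. Since $\|QPQ\|\le1/n$,
$$\|Q\Psi^{1/2}\|_2\le n^{-1/2}+\|(1-P)\Psi^{1/2}\|_2=o(1).$$
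Hence $T$ returns `diff` with probability $1-o(1)$.

Finally, take any pair, with $n$ at least a large multiple of $N^t_{\rho,\sigma}$. Majority voting gives a symmetric test on $\lfloor n/2\rfloor$ copies with error at most $1/100$. With probability at least $0.98-o(1)$, the random pair of Lemma 5 falls under the preceding case. Applying Lemma 5 to $T$ shows that it rejects $(\rho,\sigma)$ with probability at least $0.98-o(1)$.

The number of copies is $n^{7/6+C_2\epsilon}\log^3n$. Choose $\epsilon<\eta/C_2$, and use Lemma 4 for the classifier. ■

## 6. Lower bounds on sample complexity

The hard pairs adapt those of Acharya et al. (2012), which use paired random signs as in Paninski (2008). Here we must also show that a test with no access to the eigenbasis can exploit known signs.

Let $k$ be a large power of two and $M$ a large integer constant. Put $x_i=k^2+Mki$ for $1\le i\le k$, and $n=\sum_ix_i=\Theta(k^3)$. For signs with $s_{2i}=-s_{2i-1}$, let
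$$\sigma=\mathrm{diag}(x_i),\qquad\rho_s=\mathrm{diag}(x_i+2s_i\sqrt k).$$

**Lemma 13** *For every $s$, $\ \Omega(n)\le N^t_{\rho_s,\sigma}\lesssim n$.*

**Proof** The normalized states are at chi-square distance $O(1/n)$, which gives the first bound.

The nodes $I_i=[x_i,x_i+k)$ are resolved. Let $f=\sum_is_ig_{I_i}$. For large $M$, the decay of the filters gives $1/2\le s_if(p_i)\le2$, so $\operatorname{tr}f\Delta\ge k^{3/2}/2$. By Lemmas 1 and 6, the estimator of this trace has variance
$$\lesssim\frac nt+\frac1t\sum_i\Big(\|\Delta\|^2+\frac{k^2}t\Big)\lesssim\frac{k^3}t .$$
With $t=L^C$ for a large absolute $C$, it is positive with probability at least $0.9$. On any equal states it is positive with probability at most $1/2$. Repeat a constant number of times. ■

**Theorem 14** *For every $\eta>0$, every test $T$ and every classifier $S$, there are pairs of arbitrarily large symmetric complexity with, respectively,*
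$$N^T_{\rho,\sigma}\ge(N^t_{\rho,\sigma})^{7/6-\eta}\qquad\text{and}\qquad N^S_{\rho,\sigma}\ge(N^s_{\rho,\sigma})^{7/6-\eta}.$$

**Proof** All the states are diagonal, so $m$ copies amount to $m$ classical samples. For independent uniform $s,s'$, the chi-square distance of the mixture of the $\rho_s$ samples from the $\sigma$ samples satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_i\frac{4ks_is_i'}{nx_i}\Big)^m\le\cosh^{k/2}\Big(\frac{8m}{nk}\Big)\le\exp\Big(\frac{16m^2}{n^2k}\Big).$$
For $m\le n\sqrt k/10$ the total variation distance is below $1/4$. Hence $N^T_{\rho_s,\sigma}=\Omega(n^{7/6})$ for some $s$. Apply Lemma 13 with small $\epsilon$, and Lemma 4 for classifiers. ■

## Appendix A. General bounds

### A.1. Proof of Lemma 1

We treat one argument; the proof for several is the same. The component of $\hat F$ on $N$ copies is determined by
$$\sum_N\frac{t^N}{N!}\operatorname{tr}(\hat F_N\rho^{\otimes N})=e^{t\operatorname{tr}\rho}F(\rho).$$
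For $F_A=e^{\operatorname{tr}A\rho}$ this component is $(1+A/t)^{\otimes N}$. The sesquilinear forms associated with the three expressions in the lemma all take the value $\overline{F_A}F_B\exp(\operatorname{tr}(\rho A^*B)/t)$ on $(F_A,F_B)$. Differentiating in $\bar A$ and $B$ proves the identity for polynomials.

If $F$ has exponential type, the components for all its Taylor polynomials have norm at most $C^{N+1}$, for some $C$ depending on $F$. The polynomials themselves have a common exponential bound. Dominated convergence completes the proof. ■

### A.2. Proof of Lemma 5

Assume $d>d'=n^4$. Let $G$ map $\mathbb C^d$ into its first $d'$ coordinates, with independent complex Gaussian entries of variance $1/d'$. By Wick's formula,
$$\mathbb E(G^*G)^{\otimes N}=\sum_{\pi\in S_N}d'^{\,\mathrm{cycles}(\pi)-N}\pi .$$
For $N\le4m$ this is within $O(N^2/d')$ of the identity in operator norm.

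A symmetric measurement operator commutes with $G^{\otimes2m}$. Its mean value on the unnormalized pair $(G\rho G^*,G\sigma G^*)$ is therefore within $o(1)$ of its value on $(\rho,\sigma)$. The same formula shows that the normalizing factor $(\operatorname{tr}G\rho G^*\cdot\operatorname{tr}G\sigma G^*)^m$ has first and second moments $1+o(1)$. Normalizing the pair thus changes the mean by $o(1)$. ■

### A.3. Divided differences of filters

**Lemma 15** *Let $f$ be a filter at $[x,x+h)$ and $b=x+h$. For $r\ge1$ put $\ell_r=h\sqrt r+rh^2/b$ and $\varphi(s)=\min(s^2,sb)/h^2$. Within distance $\ell_r/L$ of $[0,\infty)$,*
$$|f(z)|\le C^re^{-c\varphi(|z-x|)}.\tag{2}$$
*For $z_0,\dots,z_r\ge0$, the divided difference satisfies*
$$|f[z_0,\dots,z_r]|\le(CL)^{r+1}h\prod_{j=0}^r(|z_j-x|+\ell_r)^{-1}.\tag{3}$$
*The constants are absolute.*

**Proof** We have $r\le\varphi(\ell_r)\le4r$, $\ell_r\le2rh$ and $|z-|z||\le2\ell_r/L$. The factor multiplying $g_I$ is at most $e^{2r}$ or $1+|z-x|/h$, so it suffices to prove (2) for $g_I$. For $e^{-z/h}$ this is immediate.

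In the other case, $g_I(|z|)\le e^{-c\varphi(||z|-x|)}$ and
$$|g_I(z)|=g_I(|z|)\exp\big(x(|z|-\operatorname{Re}z)/h^2\big).$$
Note that $|z|-\operatorname{Re}z=|z-|z||^2/(2|z|)\le|z-|z||$. So the last exponent is $O(\varphi(\ell_r))$ if $|z|\ge x/2$ or $\ell_r\ge x$. Otherwise it is at most $2x^2/(Lh^2)$, which is less than half of $-\log g_I(|z|)$. This proves (2).

For (3), use Cauchy's formula on the boundary of the region. There, with $s=|z-x|/\ell_r$,
$$|z_j-x|+\ell_r\le L(2+s)\,|z-z_j|.$$
Since $\varphi(s\ell_r)\ge sr$ for $s\ge1$, the integral of $(2+s)^{r+1}|f(z)|$ along the boundary is at most $C^r\ell_r$. ■

## Appendix B. Proofs of lemmas in Section 5

### B.1. Proof of Lemma 6

In an eigenbasis of $\tau$, the part of $\operatorname{tr}M_IE_I$ of degree $r\ge1$ in $Z$ is a sum over walks,
$$\sum_{j_0,\dots,j_r}(M_I)_{j_rj_0}\,f_I[p_{j_0},\dots,p_{j_r}]\,Z_{j_0j_1}\cdots Z_{j_{r-1}j_r}.$$
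Parts of different degrees are orthogonal.

Let $m_j$ count the departures of a walk from $j$. At most $r\prod_jm_j!$ orderings of its edges form a walk, because such an ordering is determined by its starting point and the order of departures from each vertex. By Wick's formula, a sum over walks with coefficients $a_{\mathbf j}$ therefore has second moment at most
$$r\sum_{\mathbf j}|a_{\mathbf j}|^2\prod_jm_j!\prod_{i<r}\frac{p_{j_i}}t.\tag{4}$$

For one node, insert (3) and put $\nu_j=p_j/(t(|p_j-x|+\ell_r)^2)$. As the node is resolved,
$$\sum_j\nu_j\lesssim\frac1t,\qquad r\max_j\nu_j\le\frac rt\Big(\frac{b_I}{\ell_r^2}+\frac1{\ell_r}\Big)\lesssim\frac1t .$$
Sum over $j_{r-1},\dots,j_1$ in turn. Each sum, including its share of the factorials, contributes at most $\sum_j\nu_j+r\max_j\nu_j$. So (4) is at most $(L^C/t)^r\|u_IM_Iv_I\|_2^2$. Take $C_0=C+1$.

For several nodes, the triangle inequality puts all degrees $r>200/\epsilon$ into the error term. For smaller $r$, only $O(L)$ nodes lie within distance $Lh$ of an eigenvalue on a given walk, and Cauchy–Schwarz over these loses a factor $O(L)$ in (4). For any other node, apply Cauchy's formula on the boundary of the union of discs of radius $h/L$ about those eigenvalues. By (2), the divided difference is $e^{-\Omega(L)}$, so these nodes also go into the error term. ■

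### B.2. Proof of Lemma 8

Fix layers $\mathcal A,\mathcal B$ and put $Q(s)=R(hh'\sqrt s+b)/t$ and $\beta_{IJ}=\operatorname{tr}(u_I\Delta g_J\Delta)$. The error terms from Lemma 6 are negligible below.

**Tails of the filters.** Let $I^{(k)}$ be the $k$-th ancestor of $I$. On the spectrum, $g_I=O(u_I)$ and $u_I=O(\sum_k2^{-k}g_{I^{(k)}})$. Passing to $k$-th ancestors on one side multiplies a scale in (a) by $O(2^k)$. We claim
$$\operatorname{tr}(u_I\Delta u_J\Delta)\lesssim Q(1),\qquad\sum_J\beta_{IJ}\lesssim Q(|\mathcal B|),\qquad\sum_I\beta_{IJ}\lesssim\sqrt{|\mathcal A|}\,Q(|\mathcal A|).\tag{5}$$
The first two bounds follow at once. For the third, consider $\sum_I2^{-k}q_{I^{(k)}J}$.

- If $2^k\ge\sqrt{|\mathcal A|}$, each term is $\lesssim R(hh'+2^{-k}b)/t$.
- Otherwise, since an ancestor has at most $2^k$ descendants, the row bound gives $O(2^k)Q(|\mathcal A|)$.

**Linear combinations.** By Lemma 1, we may compute variances from
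$$\hat q_{IJ}=\operatorname{tr}\big((g_I+E_I)\tilde\Delta(g_J+E'_J)\tilde\Delta'\big).$$
Here $\tilde\Delta=\Delta+(2t)^{-1/2}\tau^{1/2}G$, $\tilde\Delta'$ has the same law, and all four factors are independent. We use
$$v_I^2\preceq\frac{b_I}{h^2}u_I,\qquad\operatorname{tr}\tau u_I^2\lesssim h^2,\qquad\sum_Ig_I=O(1),\qquad\tau\sum_Ig_I=O(b).$$
Expand $\sum c_{IJ}(\hat q_{IJ}-q_{IJ})$ according to which of $E,E'$ occur.

*Neither occurs.* By entrywise Cauchy–Schwarz, the second moment is
$$\lesssim\sum|c_{IJ}|^2\big((hh'/t)^2+b\,q_{IJ}/t\big).\tag{6}$$

*Both occur.* Apply Lemma 6 to $E$, and then to $E'$ entry by entry. Since $\mathbb E\|u_J\tilde\Delta v_I\|_2^2\lesssim(b_I/h^2)Q(1)+h'^2/t$, the second moment is
$$\lesssim\frac1{t^2}\sum|c_{IJ}|^2\,\mathbb E\|u_J\tilde\Delta'v_I\|_2^2\,\mathbb E\|u_I\tilde\Delta v_J\|_2^2\lesssim\frac{Q(1)^2}{t^2}\sum|c_{IJ}|^2.\tag{7}$$

*Only $E$ occurs.* The second moment is $\lesssim t^{-1}\sum_IV_I(c)$, where
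$$V_I(c)=\mathbb E\Big\|u_I\tilde\Delta\sum_Jc_{IJ}g_J\tilde\Delta'v_I\Big\|_2^2\lesssim\Big(\sum_J|c_{IJ}|\beta_{IJ}\Big)^2+\sum_J|c_{IJ}|^2\Big(\frac{b\beta_{IJ}}t+\Big(\frac{hh'}t\Big)^2\Big).\tag{8}$$
The case of $E'$ alone is the same with the layers exchanged.

**The four statistics.** Put $\varrho=1/R+\sqrt D/t$.

For (a), take $c=1_{\mathcal S}$. Then (6) and (7) are $\lesssim\varrho\,Q(|\mathcal S|)^2$. So is the contribution of (8): for a row use the second bound in (5), for a column use the first and third, and for a single pair use the first. For a diagonal use the first together with $b\lesssim h^2$.

For (b), take $c=1$. Each $V_I$ is $\lesssim Q(D)^2$, and the total variance is $\lesssim\varrho\,DQ(D)^2$.

For (c) and (d), the statistic is the dot product of two independent estimates of a vector $q$. If their covariance is $\Sigma$, its variance is at most $2\|q\|^2\|\Sigma\|_2+\|\Sigma\|_2^2$. It suffices to show $\|\Sigma\|_2\lesssim\varrho\|q\|^2$.

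In (c), $\|q\|=Q(D)$. The diagonal forms (6) and (7) have Hilbert–Schmidt norm $\lesssim\varrho\,Q(D)^2$. The form $t^{-1}\sum_IV_I$ is block diagonal, with $\lesssim D$ blocks of trace $\lesssim Q(D)^2/t$, so it obeys the same bound.

In (d), $\|q\|^2=Rh^2\sqrt D/t$. Lemma 6 and (5) give $\|\Sigma\|\lesssim(h^2+Q(1))/t$, where $Q(1)\lesssim Rh^2/t$. The dimension is $\lesssim D$, which gives the claim. ■

### B.3. Proof of Lemma 9

Let $c(r,j)$ be the maximum of $|H_\alpha(\xi)|$ over all $\alpha$ of length $r$ and all $\xi=(\bigotimes_iA_i^{1/2})Y$ with $\|Y\|_2\le1$. Here each $A_i$ is $\rho_{\alpha_i}$ or $w$, and at most $j$ of them are $w$. It suffices to show $c(r,j)=O(1)$. By (1), $c(r,0)=O(1)$ and $c(r,j)=O(n^{3j})$.

Suppose $A_1=w$. Apply Lemma 3 with $c=0$ and $\omega=\rho_{\alpha_1}\Pi/\kappa$, where $\kappa=\operatorname{tr}\Pi\rho_{\alpha_1}$. Then $\omega=\rho_{\alpha_1}^{1/2}\omega'$ with $\omega'=\rho_{\alpha_1}^{1/2}\Pi/\kappa$, and
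$$\|\omega'\|_2=\kappa^{-1/2},\qquad\|\omega'\|=O(\sqrt h/\kappa).$$
Each resulting tensor again has the form above.

| Term | Factor in $\lVert Y\rVert_2$ | Factors equal to $w$ |
|---|---|---|
| $\mathsf C_i$ | $\lVert w^{1/2}\rVert_2\lVert\omega'\rVert_2=O(1)$ | $\le j-1$ |
| $\mathsf N_\pm$ | $\lVert\rho_\pm^{1/2}w^{1/2}\rVert\,\lVert\omega'\rVert_2=O(1)$ | $\le j-1$ |
| $\mathsf S_i$ | $\lVert\omega'A_i^{1/2}\rVert=O(h/\kappa)=O(L^{-1/2})$ | $\le j$ |
| $\mathsf B_\pm$ | $\lVert\omega'\rho_\pm\rVert_2=O(h/\sqrt\kappa+h^2/\kappa)=O(L^{-1/2})$ | $\le j$ |

By induction on $j$,
$$c(r,j)\le O(1)+O(L^{-1/2})\big(c(r,j)+c(r+1,j)\big).$$
Iterate $\lceil6j/\epsilon\rceil$ times and then use $c(\cdot,j)=O(n^{3j})$. ■

### B.4. Proof of Lemma 10

We prove a bound for derivatives of every fixed order, and improve it one index at a time.

**Rescaling.** Multiply each index in cell $a$ by $\kappa_a^{-1/4}$. For a ket in cell $a$, take $\omega=\Pi_a/k_a$ and $c=c_a$. Lemma 3 keeps its form in the new coordinates, with $\rho_\pm-c_a$ replaced by $\gamma e_\pm+\theta_\pm$. Here $\|\Pi_a\theta_\pm\Pi_b\|_2^2=W_{ab}(\Theta_\pm)$, which we abbreviate to $W_{ab}$.

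Since $H_\alpha$ is Hermitian, assumption 2 also bounds $\|(\Gamma^{1/4})^{\otimes r}H_\alpha(\Gamma^{1/4})^{\otimes r}\|_2$. In the new coordinates, $H_\alpha$ is thus bounded for the Hilbert norm that gives each index the weight $k_a^{1/4}$.

**Forms and norms.** To *plug* a ket position and a bra position is to fill them with $\sum_az_a\pi\Pi_a/k_a$. Here $\pi$ is a fixed word, and $z$ is a new Euclidean argument indexed by cells. A *form* is some $H_\alpha$ with disjoint pairs of positions plugged. Its other indices are *open*.

To *contract* an open ket and an open bra is to apply $y\otimes\bar z\mapsto(\langle z|\pi\Pi_a|y\rangle)_a$ for some word $\pi$.

An open index at *level* $\Lambda$ has weight $\min(k_a,\Lambda)^{1/4}$ in cell $a$. Given levels for the open indices, let $\mathcal N(\xi)$ be the supremum of the weighted Hilbert norm of $\xi$ after any set of disjoint contractions, including none.

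A contraction records its cell. Hence $\mathcal N$ does not increase when $\xi$ is multiplied by a function, bounded by $1$, of the cells of its indices. Nor does it increase when a word is applied to an open index.

**Claim.** For $\Lambda\in\{\Lambda_*\gamma^{-i}:i\ge0\}$, every form of fixed order is $O(\mathcal N(\xi))$ when all open indices are at level $\Lambda$, uniformly in the plugged words.

The lemma is the case $r=1$, $\Lambda=\Lambda_*$. For $\Lambda\ge d$ the claim follows from the bound above, because a plug has weighted norm at most $\|z\|$. Only $O(1/\epsilon)$ levels lie below $d$, so it suffices to pass from $\Lambda$ to $\Lambda'=\gamma\Lambda\ge\Lambda_*$.

Allow both levels, and use induction on the number of indices at level $\Lambda'$, for all orders at once. Choose one such index, say ket 1. On cells with $k_a\le\Lambda'$ its two weights agree, so induction applies directly. On every other cell apply Lemma 3.

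If $k_a=1$, the term $\mathsf S_i$ for an open ket $i$ just restricts that ket to cell $a$. On such cells, first divide $\xi$ by the number of open kets lying in cell $a$, and move these terms to the left side. The left side is then the value we want, and $\mathcal N$ has not increased.

In each remaining term, give level $\Lambda$ to the index descended from ket 1 and to any new open index. Raising one level costs at most $\gamma^{-1/4}$. Fewer indices now have level $\Lambda'$, so it remains to show that each term, summed over $a$, has norm $O(\mathcal N(\xi))$.

1. *$\mathsf C_i$ for an open bra.* This is a form with one more plug, applied to a contraction of $\xi$.

2. *$\mathsf S_i$ for an open ket, with $k_a>1$.* This permutes indices, restricts a cell, and multiplies by $1/k_a\le\gamma$.

3. *$\mathsf C_i$ and $\mathsf S_i$ at a plug.* The two terms cancel if $k_a=1$. Otherwise each moves the plug, restricts its cell, possibly applies a word to the open ket, and multiplies by $1/k_a\le\gamma$.

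4. *The $\gamma e_\pm$ parts of $\mathsf N_\pm$ and $\mathsf B_\pm$.* These add a plug that records $a$, possibly apply $e_\pm$ to the open ket, and multiply by $\gamma$.

5. *The $\theta_\pm$ part of $\mathsf N_\pm$.* This adds a plug that records $a$ and applies $\theta_\pm$ to the ket. Perform first all contractions not involving that ket. If the ket stays open, the squared norm is multiplied by at most $\gamma^{-1/2}\sum_bW_{ab}\le1$. If it is contracted in cell $b$, the factor is at most $W_{ab}/\Lambda_*\le1$, and different pairs $(a,b)$ remain orthogonal.

6. *The $\theta_\pm$ part of $\mathsf B_\pm$.* This tensors $\xi$ with the blocks $\Pi_a\theta_\pm\Pi_b/k_a$ on two new open indices. Perform first the contractions among old indices. Different assignments of cells remain orthogonal after all contractions.

   If the new indices are contracted together, the factor in squared norm is at most $\gamma^{-1/2}W_{aa}/k_a\le1$. Otherwise it is at most $\gamma^{-1/2}W_{ab}k_a^{-2}f_1f_2$, with one factor $f$ for each new index. An open index has $f\le\sqrt\Lambda\le\sqrt{k_a/\gamma}$. A contracted new ket has $f_1\le\Lambda'^{-1/2}$, and a contracted new bra has $f_2\le\Lambda_*^{-1/2}$.

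   If the new bra is open, then $f_1f_2\le k_a/\gamma$, and summing over $b$ gives at most $\gamma^{1/2}$. If it is contracted, its partner determines $b$, and the factor is at most $W_{ab}/(\gamma\Lambda_*)\le1$.

This completes both inductions. ■

### B.5. Proof of Lemma 11

Put $\delta=L^{C_1-C_2}$. Every quantity is at most $\delta t/\sqrt D$ times its scale. The exponents hidden in $\lesssim$ do not depend on $C_1$ or $C_2$, so we may take $\delta$ smaller than each inverse power of $L$ that arises. Matrices are written in an eigenbasis of $\tau$.

**Windows.** Let $h_0$ be the largest power of two with $1+\mathrm{mass}[0,h_0)\ge c_1Lh_0^2/16$. Then $h_0=\Omega(L^{-1/2})$ and $\mathrm{mass}[0,2h_0)=O(Lh_0^2)$. By Lemma 7, a marked node with $x\le h$ has $4h\le h_0$. The leftmost leaf either has such a marked ancestor or has width below $L^{-2}$, so its width is at most $h_0$.

The *windows* are $I_0=[0,8h_0)$ and the marked nodes that contain an eigenvalue at least $8h_0$. They cover the spectrum. For a window $I\ne I_0$ we have $3I\subset[b_I/3,4b_I/3]$, which lies above $2h_0$.

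Let $P_I$ be the spectral projector of $3I$. Then $\|P_I\Delta P_J\|_2^2=O(q_{IJ})$, and each coordinate belongs to $O(\log n)$ of the $P_I$. Let $\Pi$ be the spectral projector of $[0,2h_0)$, and $\bar\Pi=1-\Pi$.

**Consequences of $R\le L^{C_1}$.** For nodes $[0,y)$ and $[0,y')$ with $y,y'\ge h_0$, bound (a) gives $q\lesssim\delta yy'$. Summing over dyadic ranges,
$$\|\tau^{-1/2}\bar\Pi\Delta\bar\Pi\tau^{-1/2}\|_2^2\lesssim\delta,\qquad\|\Pi\Delta\bar\Pi\tau^{-1/2}\|_2^2\lesssim\delta h_0.\tag{9}$$

Next let each $\psi_I$ be supported in $3I$, with $|\psi_I^{(k)}|=O((\log n/h_I)^k)$ for every fixed $k$. Expand $\psi_I/g_I$ as a Fourier integral. Frequencies above $L/h_I$ contribute $n^{-\omega(1)}$, and rounding the others to the grid in (d) is negligible. Cauchy–Schwarz and (d) give
$$\sum_{\text{windows }I}|\operatorname{tr}\psi_I\Delta|^2/h_I^2\lesssim\delta.\tag{10}$$

Now consider $\{I_0\}$ and the groups of marked nodes that contain windows. Call a pair of these layers *weak* if $\sum q_{IJ}\le2\delta b$ and their largest endpoints differ by a factor of at least $100$. For windows $I,J$ in such a pair, call the entries of $P_I\Delta P_J$ weak. No weak entry is diagonal or lies in $\Pi\Delta\Pi$, and
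$$\sum_{\text{weak}}\frac{|\Delta_{jl}|^2}{\max(p_j,p_l)}\lesssim\delta.\tag{11}$$
Let $\Delta^\circ$ be $\Delta$ with the weak entries set to zero.

Every pair with $hh'\sqrt D\le b$ is weak, by (b) and $b_I\lesssim h_I^2$. Therefore (a) and (c) show that $U_{IJ}=\|P_I\Delta^\circ P_J\|_2^2/(h_Ih_J)$ satisfies
$$\max_I\sum_JU_{IJ}+\sum_IU_{II}+\Big(\sum_{I,J}U_{IJ}^2\Big)^{1/2}\lesssim\delta.\tag{12}$$

We also need
$$\|\Pi\Delta^\circ\bar\Pi\|_2^2\lesssim\delta h_0^3.\tag{13}$$
Consider a layer $\mathcal A$ that does not form a weak pair with $\{I_0\}$. If $b<800h_0$, it contributes $\lesssim\delta h_0^2\lesssim\delta h_0^3$. Otherwise, by (a),
$$2\delta b<\sum_Jq_{I_0J}\le\delta\big(8h_0h\sqrt{|\mathcal A|}+b\big)/\sqrt D .$$
The first term in the parenthesis must dominate, and $h\sqrt{|\mathcal A|}\le b$ forces $8h_0\ge\sqrt D$. Since also $h\sqrt{|\mathcal A|}=O(\sqrt n)=O(D^{3/2})$, the sum is $O(\delta h_0D)=O(\delta h_0^3)$. This proves (13).

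**Positive pairs.** Shrinking entries of $\Delta$ may destroy positivity, so we correct the block on $\Pi$. Let $\Delta'$ be obtained by multiplying the entries of $\Delta$ by symmetric factors in $[0,1]$, with a common factor $s$ on the diagonal and on $\Pi\Delta\Pi$. Put
$$A_\pm=\bar\Pi(\tau\pm\Delta')\bar\Pi,\qquad B=\Pi\Delta'\bar\Pi,\qquad K_\pm=(A_\pm\pm B)A_\pm^{-1/2}.$$
By (9), $A_\pm\succeq\tau\bar\Pi/2$. Let $S_\pm\succeq0$ be the Schur complement, on $\Pi$, of the original matrix $\tau\pm\Delta$. Define
$$\rho_\pm=K_\pm K_\pm^*+\tfrac{1+s}2S_\pm+\tfrac{1-s}2S_\mp+\Xi,\qquad\Xi=10^{-4}\,\Pi/\operatorname{tr}\Pi .$$
These matrices are positive and equal $\tau\pm\Delta'+Y_\pm+\Xi$, with $Y_\pm$ supported on $\Pi$. By (9), $Y_\pm$ has trace norm $\lesssim\delta h_0$, and so does its derivative $\dot Y_\pm$ along any segment of factors.

At $\Delta'=\Delta$ the pair is $(\rho+\Xi,\sigma+\Xi)$. At $\Delta'=0$ its two matrices are equal. By Lemma 2, adding $\Xi$ at the start and removing it at the end changes $F$ by at most $0.04$ in total. We move from $\Delta$ to $0$ in four stages.

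**Stage 1: the weak entries of $B$.** Only $K_\pm$ changes, by $\lesssim\sqrt\delta$ in Hilbert–Schmidt norm, by (11). So $F$ changes by $\lesssim\sqrt\delta$.

From now on Lemma 9 applies with $h=h_0$. Its last hypothesis follows from (13), and its first two are immediate. For the third, take a smooth cutoff $0\le\psi\le1$ equal to $1$ on $[0,h_0]$ and supported in $(-h_0,2h_0)$. By (10),
$$\operatorname{tr}\Pi\rho_\pm\ge\mathrm{mass}[0,h_0)+10^{-4}/2-|\operatorname{tr}\psi\Delta|-\|Y_\pm\|_1=\Omega(Lh_0^2).$$
Choose $w=\tau\Pi+\sum_\pm BA_\pm^{-1}B^*+Lh_0^2\,\Pi/\operatorname{tr}\Pi$. Since $A_\pm\preceq2K_\pm K_\pm^*+2BA_\pm^{-1}B^*$, we obtain
$$\big\|H_\alpha(\bar\tau^{1/2})^{\otimes r}\big\|_2=O(1),\qquad\bar\tau=\tau+Lh_0^2\,\Pi/\operatorname{tr}\Pi.\tag{14}$$
Choosing instead $w=h_0|y\rangle\langle y|$ for unit vectors $y$ gives
$$|H_\pm(Y)|=O\big(\|Y\|_1/\sqrt{h_0}\big)\quad\text{for $Y$ supported on $\Pi$.}\tag{15}$$

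**Stage 2: the other weak entries.** Let $X$ be their matrix. Split $X$ into the part whose ket has the larger eigenvalue and the adjoint of that part. By (11) and (14), $|H_\pm(X)|\lesssim\sqrt\delta$. Also, by (9) and (11),
$$\|\dot Y_\pm\|_1\lesssim\delta h_0\,\|\tau^{-1/2}X\tau^{-1/2}\|\lesssim\delta\sqrt{h_0}.$$
With (15), $F$ changes by $\lesssim\sqrt\delta$.

**Cells.** Assign each coordinate $j$ independently to a window $I(j)$, uniformly among the $n_j=O(\log n)$ windows with $p_j\in3I$.

- If $\operatorname{rank}P_I\ge L$, the coordinates assigned to $I$ form one cell. Put $c_a=x$, $\kappa_a=16h_I^2/\gamma^2$, and $e_\pm=e_I:=(\tau-x)/(4h_I)$ on this cell.
- Otherwise each coordinate assigned to $I$ is a cell by itself. Put $c_a=\kappa_a=p_j$ and $e_\pm=0$.

By Lemma 7, $\kappa_a=\Omega(h_I^2)$ in both cases. The cell of $I_0$ contains the range of $\Pi$.

With probability $1-n^{-\omega(1)}$, every cell of the first kind has dimension $\Omega(\operatorname{rank}P_I/\log n)$. Call such an assignment *good*. For a good assignment, Lemma 7 gives $\Gamma\preceq\bar\tau$. By (12) and (14), Lemma 10 then applies with $\Lambda_*=1$ and $\Theta_\pm=\pm\Delta'+Y_\pm+\Xi$.

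**Stage 3: $s$ goes from $1$ to $0$.** Up to sign, the velocity consists of $\dot Y_\pm$, the off-diagonal part of $\Pi\Delta\Pi$, and the diagonal of $\Delta$. Lemma 10 bounds the contribution of the first by $O(\|\dot Y_\pm\|_1/h_0)\lesssim\delta$. For the second all trace terms vanish, so it contributes $\lesssim\sqrt\delta$ by (12).

For the diagonal, choose smooth bumps $\chi_I$ of scale $h_I$, equal to $1$ on $I$ and supported in $3I$. Order the windows by decreasing width, and put $\phi_I=\chi_I\prod_{J<I}(1-\chi_J)$. These functions sum to $1$ on the spectrum and have the smoothness required in (10).

The random diagonal matrix with entries $X_{jj}=n_j\phi_{I(j)}(p_j)\Delta_{jj}$ has mean equal to the diagonal of $\Delta$. It therefore suffices to bound $\mathbb E|H_\pm(X)|$. Assignments that are not good contribute $n^{-\omega(1)}$, by (14).

By (12), $\sum W_{ab}(X)\lesssim\delta$, and this also bounds the trace terms of the one-dimensional cells. For the cell $a$ of a window $I$ of the first kind, independence of the assignments gives
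$$\mathbb E\,|\operatorname{tr}e_I^\ell\Pi_aX|^2\le|\operatorname{tr}e_I^\ell\phi_I\Delta|^2+O(4^{-\ell}\log n)\,h_I^2U_{II}.$$
As $|e_I|\le1/2$ on $3I$, bound (10) applies to $(3/2)^\ell e_I^\ell\phi_I$, uniformly in $\ell$. Divide by $\kappa_a$ and sum over $I$ and $\ell\ge0$. The total is $\lesssim\delta$, so $F$ changes by $\lesssim\sqrt\delta$ in this stage.

**Stage 4: the remaining entries.** Fix one good assignment. Absorb $Y_\pm+\Xi$ into $e_\pm$ on the cell of $I_0$. The $e_\pm$ remain contractions, and now $\Theta_\pm=\pm\Delta'$. Every word in $e_\pm$ is diagonal apart from its block on $\Pi$. Its trace against the remaining entries therefore vanishes.

Let $W_{ab}=W_{ab}(\Delta')$ at the start of this stage. By (12), $\sum W_{ab}^2\lesssim\delta^2$. For $\nu=\gamma^2,\gamma^2/2,\dots$ in turn, shrink to zero the blocks with $\nu/2<W_{ab}\le\nu$. All larger blocks are already zero, so Lemma 10 applies with $\Lambda_*=\nu/\gamma^2$. The squared derivative of $F$ along this segment is
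$$\lesssim\nu\sum_{W_{ab}>\nu/2}W_{ab}+\max_\pm\|\dot Y_\pm\|_1^2/h_0^2\lesssim\delta^2 .$$
After $O(\log n)$ segments, $\nu\le n^{-9}$. One last segment removes all remaining blocks. It obeys the same bound, because $\sum W_{ab}\lesssim d\delta$.

**Conclusion.** The four stages change $F$ by $\lesssim\sqrt\delta$, which is $o(1)$ when $C_2-C_1$ is large. With $\Xi$ removed, the final matrices are equal and supported in the original space, so $F\le1/100$ there. Hence $F(\rho,\sigma)\le0.05+o(1)$. A batch has fewer than $\lfloor n/2\rfloor$ copies with probability $o(1)$, and the lemma follows. ■
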